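# Soft Margin Boosting Bounds via Column Counting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the generalization bound of Demiriz, Bennett and Shawe-Taylor for linear programming (LP) boosting. A few examples are added to the training set, and we ask which subsets of the enlarged sample can be entirely misclassified by an ensemble with small soft margin cost on the rest. Each such subset is determined by a short list of LP columns, and counting the lists proves the bound. The count rests on the identity $(1-u)(1+u)=1-u^2$. It needs no concentration inequality, Rademacher average, Sauer lemma or covering theorem. We recover the full result, including general function classes and confidence-rated hypotheses. For boosting, the constant 144 drops to 5 and the original condition on point masses is removed.

**Keywords:** Boosting, Linear Programming, Soft Margin, Generalization Error, Sparseness

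## 1. Introduction

The error of a voting classifier can be bounded through its training margins, however many hypotheses take part in the vote (Schapire et al., 1998; Breiman, 1999). Demiriz, Bennett and Shawe-Taylor (2002) proved a bound of this kind in terms of the 1-norm soft margin cost, which is the objective of their algorithm LPBoost. Their proof has four layers. It starts from a double-sample margin theorem (Shawe-Taylor et al., 1998) and absorbs the slack variables into an auxiliary function space (Shawe-Taylor & Cristianini, 1999). It then reduces the covering numbers of the resulting class to those of a linear class, which are bounded by a theorem of Zhang (1999).

The closest work to ours, and the shortest proof of a comparable bound that we know, is that of Høgsgaard (2026) for hard margins. He replaces the double sample by a small ghost sample consisting only of errors, so that the problem becomes one of counting subsets. He counts them using a shattering argument, the Rademacher bound for VC classes, and Sauer's lemma. We keep his reduction and replace these three tools by one elementary encoding. The encoding applies to any bounded matrix, so slack variables and real-valued hypotheses need no separate theory.

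In Section 2 we state the result, prove the two lemmas we need, and derive its general form. Section 3 applies the lemmas to the columns of the boosting LP. In Section 4 we compare the argument with earlier proofs and identify the sources of its ideas. No cited result is used in any proof.

## 2. Bounds for Soft Margin Boosting

Let $\mathcal D$ be a distribution on $X\times\{-1,1\}$, and let $S=((\mathbf x_1,y_1),\dots,(\mathbf x_\ell,y_\ell))$ consist of independent draws from it. For real-valued $f$ put $\mathrm{err}_{\mathcal D}(f)=\mathcal D\{(\mathbf x,y):\mathrm{sgn}f(\mathbf x)\ne y\}$. Under any convention for $\mathrm{sgn}(0)$, a misclassified example has $yf(\mathbf x)\le0$. An *atom* is an input of positive probability.

We fix $\gamma>0$, $0<\Delta\le1$ and $0<\delta<1$, and write $\log$ for the logarithm to base 2. As in the original, all events considered are taken to be measurable.

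**Definition 2.1.** *The* slack variables *of $f$ on $S$ are $\xi_i=\max(0,\gamma-y_if(\mathbf x_i))$. The* corrected function *is $f_S=f+\sum_{i=1}^\ell\xi_iy_i\mathbf 1_{\mathbf x_i}$, where $\mathbf 1_{\mathbf x}$ is the indicator of the point $\mathbf x$.*

**Definition 2.2.** *An* $\alpha$-cover *of a class $\mathcal K$ on a sequence of inputs is a set of functions such that each member of $\mathcal K$ differs from one of them by less than $\alpha$ at all these inputs. We write $\mathcal N(\mathcal K,n,\alpha)$ for the size of a smallest $\alpha$-cover, maximized over sequences of length $n$.*

Since inputs may be repeated, a bound on covers for $2\ell$ inputs also holds for fewer.

The result of Demiriz et al. has a general form and an explicit form. The *general form* is their Theorem 2.2. It concerns a class $\mathcal G$ of pairs $(f,g)$ acting by $(\mathbf x,u)\mapsto f(\mathbf x)+\langle g\cdot u\rangle$, where $g$ and $u$ are countably supported, square-summable functions on $X$. Put $g_f=(f_S-f)/\Delta$. The assertion is that, with probability at least $1-\delta$, every $f$ that has $(f,g_f)\in\mathcal G$ and misclassifies no training example located at an atom satisfies

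$$\mathrm{err}_{\mathcal D}(f)\le\frac2\ell\left(\log\mathcal N\Big(\mathcal G,2\ell,\frac\gamma2\Big)+\log\frac2\delta\right).\tag{1}$$

The *explicit form* concerns a class $H$ of weak hypotheses with values in $[-1,1]$, a fixed $B>0$, and ensembles

$$f=\sum_{h\in H}a_hh,\qquad a_h\ge0,\qquad\sum_{h\in H}a_h+\frac1\Delta\sum_{i=1}^\ell\xi_i\le B.\tag{2}$$

Fix $0\le\eta<\gamma/2$ and set $\kappa=\gamma/2-\eta$. The size of $H$ enters through the following number.

**Definition 2.3.** *Let $N$ be such that, for any $2\ell$ inputs, there is a set $G$ of at most $N$ functions in which every $h\in H$ has a representative $\hat h$ with $|h-\hat h|\le\eta/B$ at those inputs.*

For binary hypotheses we take $\eta=0$, and $N$ is the growth function of $H$ at $2\ell$. Substituting the covering estimate of their Section 2.1 and Theorem 2.3 into (1) gives the explicit bound for the ensembles (2), under the same condition on atoms:

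$$\mathrm{err}_{\mathcal D}(f)\le\frac2\ell\left(1+\frac{144B^2}{\kappa^2}\big(2+\ln(N+2\ell)\big)\log\Big(4\ell\Big\lceil\frac{4B}\kappa+2\Big\rceil+1\Big)+\log\frac2\delta\right).\tag{3}$$

We prove both (1) and (3).

### 2.1. Error Sets

Suppose that each training set $S$ of size $\ell$ determines a set $\mathcal A(S)$ of admissible functions, independently of the order of its examples.

**Definition 2.4.** *Given $n>\ell$ labeled examples, a set $T$ of $n-\ell$ indices is an* error set *if some function $f$, admissible for the $\ell$ examples outside $T$, has $y_if(\mathbf x_i)\le0$ for all $i\in T$. We call $f$ a* witness *for $T$.*

The following lemma is the reduction of Høgsgaard (2026), written for an arbitrary rule $\mathcal A$.

**Lemma 2.1.** *Let $M\ge1$, and suppose that no sequence of $n$ examples with $\ell<n\le2\ell$ has more than $M$ error sets. Then with probability at least $1-\delta$, every $f\in\mathcal A(S)$ satisfies*

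$$\mathrm{err}_{\mathcal D}(f)\le\frac2\ell\left(\log M+\log\frac2\delta\right).$$

*Proof.* Put $q=\lceil\log(M/\delta)\rceil$ and $\varepsilon=2q/\ell$. Then $\varepsilon$ is at most the stated bound, so we may assume $q\le\ell$. Let $p$ be the probability that some $f\in\mathcal A(S)$ has error above $\varepsilon$.

Draw $q$ further examples. Given any $S$ with such an $f$, all of them are misclassified by $f$ with probability at least $\varepsilon^q$. By symmetry, every set of $q$ indices is equally likely to be an error set. Hence

$$p\,\varepsilon^q\le\Pr\big(\{\ell+1,\dots,\ell+q\}\text{ is an error set}\big)\le\frac{M}{\binom{\ell+q}{q}}\le M\Big(\frac q\ell\Big)^q,$$

and so $p\le M2^{-q}\le\delta$. ∎

We can now derive the general form. Given a class $\mathcal K$ of functions on $X$, declare $F\in\mathcal K$ admissible when $y_iF(\mathbf x_i)\ge\gamma$ on all training examples. Fix $n\le2\ell$ examples and a smallest $\gamma/2$-cover of $\mathcal K$ on their inputs. If $F$ witnesses $T$ and $\hat F$ is its approximation in the cover, then

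$$T=\{i:y_i\hat F(\mathbf x_i)<\gamma/2\}.$$

Thus $\hat F$ determines $T$, and Lemma 2.1 applies with $M=\mathcal N(\mathcal K,2\ell,\gamma/2)$.

Next suppose that $f_S\in\mathcal K$ and that $f$ is correct on every training example located at an atom. Almost surely only atoms occur more than once in $S$, and all training labels at an atom agree with the sign of $f$. Examples with the same input therefore have the same label, which gives

$$y_if_S(\mathbf x_i)\ge y_if(\mathbf x_i)+\xi_i\ge\gamma.$$

So $f_S$ is admissible, and it has the same sign as $f$ at the atoms in $S$. The other training inputs have probability zero, and $f_S=f$ away from $S$. Hence $\mathrm{err}_{\mathcal D}(f)=\mathrm{err}_{\mathcal D}(f_S)$, and we have proved the following.

**Theorem 2.1.** *Let $\mathcal K$ be any class of real-valued functions on $X$. With probability at least $1-\delta$, every $f$ that has $f_S\in\mathcal K$ and misclassifies no training example located at an atom satisfies*

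$$\mathrm{err}_{\mathcal D}(f)\le\frac2\ell\left(\log\mathcal N\Big(\mathcal K,2\ell,\frac\gamma2\Big)+\log\frac2\delta\right).$$

To obtain (1), take $\mathcal K=\{f+\Delta g:(f,g)\in\mathcal G\}$. This class contains $f_S$ whenever $(f,g_f)\in\mathcal G$. It is the restriction of $\mathcal G$ to the points $(\mathbf x,\Delta\mathbf 1_{\mathbf x})$, so its covering numbers are at most those of $\mathcal G$.

### 2.2. Sign Vectors of Convex Hulls

For the explicit form we count the error sets directly. A cover would approximate all the values of an ensemble, but we need only enough information to tell one error set from another.

**Lemma 2.2.** *Let $n\ge2$, let $V\subset[-1,1]^n$ be finite, and let $0<\theta<1$. Call $s\in\{-1,1\}^n$* realizable *if some convex combination $w$ of $V$ has $s_iw_i\ge\theta$ for all $i$. For any integer $k\ge2\theta^{-2}\ln n$, there are at most $|V|^k$ realizable vectors.*

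*Proof.* For a list $c=(v^1,\dots,v^k)\in V^k$ define the sum of positive terms

$$P_s(c)=\sum_{i=1}^n\prod_{j=1}^k\big(1-\theta s_iv_i^j\big).$$

Let $w$ realize $s$, and draw the $v^j$ independently, using the coefficients of $w$ as probabilities. The mean of $P_s(c)$ is $\sum_i(1-\theta s_iw_i)^k\le n(1-\theta^2)^k$. We can therefore assign to $s$ a list $c$ with $P_s(c)\le n(1-\theta^2)^k$.

Suppose that $s$ and $s'$ receive the same list $c$ and differ at coordinate $i$. Multiplying the $i$th terms of the two sums gives

$$(1-\theta^2)^k\le\prod_{j=1}^k(1-\theta v_i^j)(1+\theta v_i^j)\le P_s(c)\,P_{s'}(c)\le n^2(1-\theta^2)^{2k}.$$

This is impossible, since $n^2(1-\theta^2)^k<n^2e^{-k\theta^2}\le1$. The assignment is thus injective. ∎

## 3. Bound for the Boosting LP

### 3.1. Counting LP Columns

Let $\mathcal A(S)$ be the set of ensembles (2). Each of them has $\gamma\le y_1f(\mathbf x_1)+\xi_1\le\sum_ha_h+\xi_1\le B$. There is thus nothing to prove unless $B\ge\gamma$, which we now assume.

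Fix $n$ examples with $\ell<n\le2\ell$, and take $G$ as in Definition 2.3. Truncating its members to $[-1,1]$ preserves the approximation. Let $V\subset[-1,1]^n$ consist of the following columns:

- the hypothesis columns $(y_i\hat h(\mathbf x_i))_{i\le n}$ for $\hat h\in G$;
- the $n$ unit vectors, one for each slack variable;
- the constant column $(-1,\dots,-1)$.

Then $|V|\le N+2\ell+1$.

Let $T$ be an error set with witness $f=\sum_ha_hh$. For $i\notin T$ let $\xi_i$ be its slack variable, and for $i\in T$ put $\xi_i=0$. The quantity $y_if(\mathbf x_i)+\xi_i$ is at least $\gamma$ outside $T$ and at most $0$ on $T$. Replacing each $h$ by $\hat h$ changes it by at most $\sum_ha_h\eta/B\le\eta$. Therefore

$$w_i:=\sum_ha_hy_i\hat h(\mathbf x_i)+\xi_i-\frac\gamma2\quad\text{satisfies}\quad\begin{cases}w_i\ge\kappa,&i\notin T,\\ w_i\le-\kappa,&i\in T.\end{cases}\tag{4}$$

The vector $w$ is a nonnegative combination of $V$. Since $\Delta\le1$, its total weight is

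$$\sum_ha_h+\sum_i\xi_i+\frac\gamma2\le\frac{3B}2.$$

Dividing $w$ by its total weight shows that the sign vector equal to $-1$ exactly on $T$ is realizable with $\theta=2\kappa/(3B)<1$. By Lemma 2.2, the number of error sets is at most

$$M=(N+2\ell+1)^k,\qquad k=\left\lceil\frac{9B^2}{2\kappa^2}\ln(2\ell)\right\rceil\le\frac{5B^2}{\kappa^2}\ln(2\ell).$$

The last inequality holds because $B\ge2\kappa$, so that $B^2\ln(2\ell)/(2\kappa^2)\ge2\ln2>1$. Inserting $M$ into Lemma 2.1 completes the proof of the main theorem.

**Theorem 3.1.** *Let $H$ be a class of functions with values in $[-1,1]$. Fix $B>0$ and $0\le\eta<\gamma/2$, put $\kappa=\gamma/2-\eta$, and let $N$ be as in Definition 2.3. For every distribution $\mathcal D$, with probability at least $1-\delta$, every ensemble $f$ satisfying (2) has*

$$\mathrm{err}_{\mathcal D}(f)\le\frac2\ell\left(\frac{5B^2}{\kappa^2}\ln(N+2\ell+1)\log(2\ell)+\log\frac2\delta\right).\tag{5}$$

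### 3.2. Properties of the Bound

Since $\ln(N+2\ell+1)\le2+\ln(N+2\ell)$, comparing the factors one by one shows that (5) implies (3) for all values of the parameters. Theorem 3.1 has no condition on atoms, because the slack columns belong to sample indices and are never evaluated at a test point. It also does not require $H$ to be closed under complementation.

The conclusions do not depend on reading $\log$ to base 2. In the proof of Lemma 2.1 one may instead put $t=\log(2M/\delta)$, $q=\lfloor t\rfloor$ and $\varepsilon=t/\ell$. The estimate $\binom{\ell+q}q\ge\ell^q/q!$ then gives $p\le Mq!/t^q\le\delta$, since

$$\frac{t^q}{q!}=\Big(\frac tq\Big)^q\prod_{j=1}^{q-1}\Big(1+\frac1j\Big)^j\ge(1+t-q)\,2^{q-1}\ge2^{t-1}.$$

This halves the bounds in both theorems. As $\log x\le2\ln x$ for $x\ge1$, the theorems as stated also hold with natural logarithms throughout.

Finally, the cost may be read off after training. For binary hypotheses, $\gamma=1$ and $C=1/\Delta$, the boosting LP is

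$$\begin{array}{ll}\min_{a,\xi\ge0}&\sum_ha_h+C\sum_{i=1}^\ell\xi_i\\ \text{s.t.}&\sum_ha_hy_ih(\mathbf x_i)+\xi_i\ge1,\quad i=1,\dots,\ell.\end{array}\tag{6}$$

Apply Theorem 3.1 for each $B=1,2,\dots$ with failure probability $\delta/(B(B+1))$. These probabilities sum to $\delta$. So with probability at least $1-\delta$, every feasible point of (6) whose objective value rounds up to $B$ gives an ensemble with

$$\mathrm{err}_{\mathcal D}(f)\le\frac2\ell\left(20B^2\ln(N+2\ell+1)\log(2\ell)+\log\frac{2B(B+1)}\delta\right).$$

The right side increases with $B$, so an optimal solution of (6) minimizes it.

## 4. Covers, Shattering, and Sparse Votes

Table I lists the tools used by the main routes to a margin bound of order $1/\ell$, up to logarithms, over an infinite class of weak hypotheses.

*Table I. Ingredients of the proofs*

| Proof | Passage to a finite sample | Capacity estimate | Setting |
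|---|---|---|---|
| Demiriz et al. (2002) | Double-sample margin theorem | Auxiliary space, reduction to a linear class, Zhang's covering theorem | Soft margin, real-valued $H$, condition on atoms |
| Gao & Zhou (2013) | Uniform empirical Bernstein inequality | Sampled votes, Chernoff bounds, Sauer's lemma | Margin distribution, binary $H$ |
| Høgsgaard (2026) | Ghost sample of errors | Shattering argument, Rademacher bound for VC classes, Sauer's lemma | Hard margin, binary $H$, unspecified constants |
| This paper | Ghost sample of errors | Lemma 2.2 | Soft margin, real-valued $H$ |

The ghost sample of errors is due to Høgsgaard (2026). It also appears as an exact moment identity in the analysis of support vector machines by Hanneke and Kontorovich (2026). Our simplification lies in the count that follows it. The Rademacher bound quoted by Høgsgaard is normally proved by chaining. At the cost of a logarithm it could be replaced by a maximal inequality for finite classes, but that inequality, the shattering argument and Sauer's lemma would all remain. Lemma 2.2 needs one expectation and one multiplication.

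The principle behind Lemma 2.2, that a vote with a large margin can be replaced by a short one, is well known. It underlies Maurey's empirical method (Pisier, 1981), sparse strategies in games (Althöfer, 1994; Lipton & Young, 1994), and the margin bound of Schapire et al. (1998). For binary columns, $P_s$ is a multiple of the exponential loss of AdaBoost with a constant step (Freund & Schapire, 1997). Treating slack variables as extra coordinates goes back to Freund and Schapire (1999) and Shawe-Taylor and Cristianini (1999), and is used by Demiriz et al.

What we add is the use of these ideas to encode error sets. Equation (4) turns each error set into a sign vector realized by LP columns with a margin at every coordinate. It then suffices to show that different sign vectors receive different lists. The product $P_sP_{s'}$ shows this without any estimate of how well a list approximates the ensemble.

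## 5. Discussion and Extensions

Both forms of the LPBoost generalization bound follow from counting error sets. In the general form each error set is identified by an element of the given cover. In the explicit form it is identified by a list of columns, and no covering number of the ensemble class has to be estimated.

Our aim has been a simple proof, and the rate is not optimal. Like (3), the bound (5) contains two logarithmic factors. Longer arguments give sharper rates for binary hypotheses (Høgsgaard & Larsen, 2025), including optimal rates for finite classes (Larsen & Schalburg, 2025) and for hard margins over VC classes (Høgsgaard, 2026). We do not know whether an encoding as short as Lemma 2.2 can reach the optimal rate for VC classes.

## References

Althöfer, I. (1994). On sparse approximations to randomized strategies and convex combinations. *Linear Algebra and its Applications*, *199*, 339–355.

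Breiman, L. (1999). Prediction games and arcing algorithms. *Neural Computation*, *11*(7), 1493–1517.

Demiriz, A., Bennett, K. P., & Shawe-Taylor, J. (2002). Linear programming boosting via column generation. *Machine Learning*, *46*, 225–254.

Freund, Y., & Schapire, R. E. (1997). A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences*, *55*(1), 119–139.

Freund, Y., & Schapire, R. E. (1999). Large margin classification using the perceptron algorithm. *Machine Learning*, *37*(3), 277–296.

Gao, W., & Zhou, Z.-H. (2013). On the doubt about margin explanation of boosting. *Artificial Intelligence*, *203*, 1–18.

Hanneke, S., & Kontorovich, A. (2026). Sharp margin-based generalization bounds for realizable SVM. arXiv:2609.17845.

Høgsgaard, M. M. (2026). Tight generalization bound for AdaBoost. arXiv:2607.26838.

Høgsgaard, M. M., & Larsen, K. G. (2025). Improved margin generalization bounds for voting classifiers. In *Proceedings of the 38th Conference on Learning Theory*, pp. 2822–2855.

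Larsen, K. G., & Schalburg, N. (2025). Tight margin-based generalization bounds for voting classifiers over finite hypothesis sets. arXiv:2511.20407.

Lipton, R. J., & Young, N. E. (1994). Simple strategies for large zero-sum games with applications to complexity theory. In *Proceedings of the 26th ACM Symposium on Theory of Computing*, pp. 734–740.

Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, École Polytechnique.

Schapire, R. E., Freund, Y., Bartlett, P., & Lee, W. S. (1998). Boosting the margin: A new explanation for the effectiveness of voting methods. *Annals of Statistics*, *26*(5), 1651–1686.

Shawe-Taylor, J., Bartlett, P. L., Williamson, R. C., & Anthony, M. (1998). Structural risk minimization over data-dependent hierarchies. *IEEE Transactions on Information Theory*, *44*(5), 1926–1940.

Shawe-Taylor, J., & Cristianini, N. (1999). Margin distribution bounds on generalization. In *Proceedings of EuroCOLT'99*, pp. 263–273.

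Zhang, T. (1999). Analysis of regularised linear functions for classification problems. Tech. rep. RC-21572, IBM.
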